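\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\im}{\mathrm{i}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\rad}{rad}

\title{Optimal Estimation Error Bounds for Neural Networks\\ with Diverse Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angular regularization pushes the hidden units of a neural network apart in order to reduce overfitting. Xie, Deng and Xing bounded the estimation error of networks whose $m$ hidden units have pairwise angles at least $\theta$, but their bound contains the factor $\sqrt{m/n}$, for $n$ samples, even when the units are orthogonal. We show that for smooth activations, including sigmoid and tanh, $m$ can be replaced by $\Lambda=1+(m-1)\cos\theta$. For fixed norm bounds and in high dimension, the minimax estimation error is of order exactly $\min\{1,\sqrt{\Lambda/n}\}$. The main step is a Rademacher complexity bound of order $(B+B^2)/\sqrt n$ for a hidden layer of spectral norm $B$, with no dependence on width or dimension and no logarithmic factor. The best earlier bound of this kind uses the Taylor series of the activation, and is infinite for sigmoid and tanh once $B$ exceeds a constant. We also obtain width-free bounds at every depth, and show that both the term $B^2$ and a smoothness assumption are necessary.
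\end{abstract}

\section{Introduction}

Latent variable models describe data through a collection of components, such as topics, cluster centers or hidden units. Learned components are often redundant, and several regularizers have been designed to keep them apart \cite{zou,xiekdd,xieicml}. A basic theoretical question is how much data such diversity saves.

Xie, Deng and Xing \cite{xdx} studied this question for networks with $m$ hidden units whose pairwise angles are at least $\theta$. Write $\Lambda=1+(m-1)\cos\theta$, which falls from $m$ to $1$ as $\theta$ rises from $0$ to $\pi/2$. For fixed norm bounds and confidence level, their main theorem bounds the estimation error by $O(\sqrt{m\Lambda/n})$ for tanh and by $O(m/\sqrt n)$ for sigmoid. In their proof the angles control only the range of the network. The bound on the Rademacher complexity is of order $\sqrt{m/n}$ for every $\theta$.

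Later norm-based bounds do not remove this factor. Most of them involve the Frobenius norm, the path norm or a larger norm \cite{nts,bft,grs,dg19,ms,dg24,lx,shamir}, and these reach order $\sqrt m$ or more on networks with orthogonal units. The exception, and the result closest to ours, is due to Vardi, Shamir and Srebro \cite{vss}. For an activation $h(s)=\sum_{k\ge1}c_ks^k$, inputs and output weights of norm at most one, and a hidden layer of spectral norm at most $B$, they bound the complexity by $\sum_k|c_k|B^k/\sqrt n$. This is infinite for tanh when $B\ge\pi/2$ and for the centered sigmoid when $B\ge\pi$, and it is exponential in $B^2$ for the error function. Their extension to deep networks covers only $h(s)=s^k$.

We determine the effect of diversity on the estimation error for the standard smooth activations. Our contributions are the following.
\begin{itemize}
\item We bound the estimation error of the empirical risk minimizer by $O(\Lambda/\sqrt n)$, and by $O(\sqrt{\Lambda/n})$ once its output is clipped to the range of the labels (Theorem \ref{thm:est}). The latter rate is minimax optimal (Theorem \ref{thm:minimax}).
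\item We bound the Rademacher complexity by $O((B+B^2)/\sqrt n)$ for every $B$ (Theorem \ref{thm:rad}). The order $B^2$ is optimal (Theorem \ref{thm:radlow}).
\item Up to logarithmic factors in $n$, we obtain width-free bounds of order $1/\sqrt n$ for networks of any fixed depth (Theorem \ref{thm:deep}), and for one hidden layer whenever $h'$ is Lipschitz (Theorem \ref{thm:c11}). H\"older continuity of $h'$ with an exponent below one does not suffice.
\end{itemize}

Section 2 recalls angular regularization. Section 3 states and proves the upper and lower bounds. Section 4 discusses related work, and Section 5 concludes.

\section{Neural Networks with Angular Diversity}

\subsection{The Mutual Angular Regularizer}

Let $w_1,\dots,w_m\in\R^d$ be the weight vectors of the hidden units, and let $W=[w_1,\dots,w_m]$. The mutual angular regularizer \cite{xiekdd} rewards a large mean and a small variance of the non-obtuse angles between these vectors. Its effect is modeled in \cite{xdx} by a lower bound $\theta\in[0,\pi/2]$ on the angles:
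\begin{equation}\label{eq:angle}
|w_j\T w_k|\le\cos\theta\,\|w_j\|\,\|w_k\|\qquad(j\ne k).
\end{equation}
There, \eqref{eq:angle} is assumed to hold with some probability $\tau$, which is carried into the confidence level. We make \eqref{eq:angle} part of the definition of the hypothesis set, as in \cite{xieicml}.

\subsection{From Angles to the Spectral Norm}

The upper bounds use \eqref{eq:angle} only through the following observation.

\begin{lemma}[\cite{xdx}]\label{lem:gram}
If \eqref{eq:angle} holds and $\|w_j\|\le C_3$ for all $j$, then $\|W\|_{op}\le C_3\sqrt\Lambda$.
\end{lemma}
\begin{proof}
Every row of the symmetric matrix $W\T W$ has absolute sum at most $C_3^2\Lambda$.
\end{proof}

\section{Generalization Error Analysis}

Let $\Ls(f)=\E(f(x)-y)^2$ be the risk, and let $\hat\Ls(f)$ be its empirical version on $n$ i.i.d.\ samples. Let $f^*$ and $\hat f$ minimize $\Ls$ and $\hat\Ls$ over the hypothesis set. The generalization error $\Ls(\hat f)$ is the sum of the approximation error $\Ls(f^*)$ and the estimation error $\Ls(\hat f)-\Ls(f^*)$. We keep the hypothesis set of \cite{xdx}, so the approximation error is unchanged, and we study the estimation error.

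Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ is an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le cb$.

\subsection{Setup}

\begin{itemize}
\item Data: $x\in\R^d$ with $\|x\|\le C_1$, and $|y|\le C_2$.
\item Hypothesis set: $\F$ consists of the functions $f(x)=\sum_{j=1}^m\alpha_jh(w_j\T x)$ such that $\|w_j\|\le C_3$, $\|\alpha\|\le C_4$ and \eqref{eq:angle} holds.
\item Activation: unless stated otherwise, $|h'|\le L$ and
\begin{equation}\label{eq:smooth}
h''(s)=\int_\R e^{\im ts}\,\nu(dt)
\end{equation}
for a complex measure $\nu$ of total variation at most $H$.
\item Complexity: with independent uniform signs $\sigma_i$,
\[
\Rad(\F)=\sup_{\|x_1\|,\dots,\|x_n\|\le C_1}\E\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(f(x_i)-f(0)\big)\Big|.
\]
\end{itemize}
Condition \eqref{eq:smooth} holds whenever $h'',h'''\in L^2(\R)$, since the Fourier transform of $h''$ is then integrable by Cauchy--Schwarz and Plancherel. So sigmoid, tanh, erf, softplus, GELU and SiLU all qualify, with $L$ and $H$ absolute constants. The offset $f(0)$ is subtracted in $\Rad$ because it will be handled separately.

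\subsection{Estimation Error}

Let $\tilde f$ be $\hat f$ with its output clipped to $[-C_2,C_2]$. Our main result is the following.

\begin{thm}\label{thm:est}
Let
\[
M=LC_1C_3C_4\sqrt\Lambda,\qquad K=C_1C_3C_4\min\big\{(L+HC_1C_3)\sqrt\Lambda,\ L\sqrt m\big\}.
\]
For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\Ls(\hat f)-\Ls(f^*)\lesssim(M+C_2)\,\varepsilon_n
\qquad\text{and}\qquad
\Ls(\tilde f)-\Ls(f^*)\lesssim C_2\,\varepsilon_n,
\end{equation}
where $\varepsilon_n=\big(K+(M+C_2)\sqrt{\log(2/\delta)}\big)/\sqrt n$.
\end{thm}

The quantity $\mathcal J$ in \cite[Theorem 1]{xdx} is at least $M^2$, so the first bound never exceeds theirs by more than an absolute constant factor. When $\cos\theta=O(1/m)$, it is independent of the width. It then improves on theirs by a factor of order $\sqrt m$ for tanh and of order $m$ for sigmoid.

Theorem \ref{thm:est} rests on a complexity bound that needs only the spectral norm and allows arbitrary biases.

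\begin{thm}\label{thm:rad}
Let $\mathcal H$ consist of the functions $\sum_{j=1}^m\alpha_jh(w_j\T x+b_j)$ with $\|\alpha\|\le C_4$, $\|w_j\|\le C_3$, $\|W\|_{op}\le B$ and $b_j\in\R$. For all $m$, $d$ and $n$,
\[
\Rad(\mathcal H)\lesssim\frac{(L+HC_1C_3)\,C_1BC_4}{\sqrt n}.
\]
\end{thm}

Since $\|w_j\|\le\|W\|_{op}$, we may always assume $C_3\le B$. The choice $C_3=B$ leaves the spectral norm as the only constraint on $W$.

\subsubsection{Proof}

By \eqref{eq:smooth}, it will suffice to treat the activation
\[
\psi(s)=e^{\im s}-1-\im s,\qquad\text{which satisfies}\qquad|\psi(s)|\le\tfrac12s^2,\quad|\psi'(s)|\le\min\{|s|,2\},\quad|\psi''(s)|=1.
\]
Bounding $k$ units one at a time costs a factor $k$. We instead merge them into a single random unit whose norm is of order $\sqrt k$ (Lemma \ref{lem:merge}). We do this for each dyadic block of output weights. A localized bound for one unit (Lemma \ref{lem:unit}) then lets us add up the blocks without losing a logarithm.

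Let $g$ be a standard Gaussian vector in $\R^n$. For a bounded set $S\subset\mathbb C^n$, put
\[
\Gamma(S)=\sup_{s\in S}|g\cdot s|,\qquad\G(S)=\E\,\Gamma(S),\qquad\rad(S)=\sup_{s\in S}\|s\|,
\]
where $g\cdot s=\sum_ig_is_i$. We use the following standard facts.

\begin{lemma}[\cite{lt,blm}]\label{lem:std}\leavevmode
\begin{enumerate}
\item[(a)] $\E\sup_{s\in S}|\sigma\cdot s|\le\sqrt{\pi/2}\,\G(S)$.
\item[(b)] (Comparison.) Let $S=\{s^a\}$ and $S'=\{t^a\}$ have the same index set. If $\|s^a\|\le\kappa\|t^a\|$ and $\|s^a-s^{a'}\|\le\kappa\|t^a-t^{a'}\|$ for all $a,a'$, then $\G(S)\le8\kappa\,\G(S')$.
\item[(c)] (Concentration.) $\mathrm{Var}\,\Gamma(S)\le\rad(S)^2$, and
\[
\E\max_{a\le N}\Gamma(S_a)\le\max_a\G(S_a)+\sqrt{2\log N}\,\max_a\rad(S_a).
\]
\item[(d)] (Dual Sudakov inequality.) Let $|\cdot|$ be a seminorm on a Euclidean space with standard Gaussian vector $G$. The Euclidean ball of radius $r$ has an $\epsilon$-net for $|\cdot|$ with at most $\exp(cr^2(\E|G|)^2/\epsilon^2)$ points.
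\end{enumerate}
\end{lemma}

Part (b) is the Sudakov--Fernique inequality, applied after adjoining $0$ to both sets and separating real and imaginary parts.

Fix $x_1,\dots,x_n$ in the unit ball. For $u\in\R^d$, write
\[
Z(u)=\sum_ig_i\psi(u\T x_i),\qquad|u|_p=\big\|(u\T x_i)_{i\le n}\big\|_p .
\]
A \emph{system} is a finite family of pairs $(\mu_j,w_j)$ with $\mu_j\ge0$ and $\sum_j\mu_j(w_j\T x_i)^2\le1$ for every $i$. Its \emph{output} $F\in\mathbb C^n$ and its \emph{merged unit} $U\in\R^d$ are
\[
F_i=\sum_j\mu_j\psi(w_j\T x_i),\qquad U=\sum_j(N_j-\mu_j)w_j,
\]
where the $N_j$ are independent Poisson variables with means $\mu_j$. We write $\E_U$ for the expectation over these variables with $g$ fixed. Since $\mathrm{Var}\,N_j=\mu_j$ and $|\psi(s)|\le s^2/2$,
\begin{equation}\label{eq:moments}
\E_U\|U\|^2=\sum_j\mu_j\|w_j\|^2,\quad
\E_U|U|_2^2=\sum_j\mu_j|w_j|_2^2\le n,\quad
|F_i|\le\tfrac12,\quad
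\|F\|^2\le\tfrac14\E_U|U|_2^2.
\end{equation}

\begin{lemma}\label{lem:merge}
Let $S$ be the set of outputs of a collection of systems. Then $\G(S)\le16\,\E\sup|\E_UZ(U)|$, where the supremum is over the collection. This remains true if the points $x_i$ vary with the system.
\end{lemma}
\begin{proof}
The characteristic function of the Poisson distribution gives $\E_Ue^{\im U\T x_i}=e^{F_i}$. As $\E_UU=0$,
\[
\E_U\psi(U\T x_i)=e^{F_i}-1 .
\]
For complex $z,z'$ of modulus at most $1/2$,
\[
|e^z-e^{z'}|\ge|z-z'|\int_0^1\mathrm{Re}\,e^{z'+t(z-z')}\,dt\ge e^{-1/2}\cos(\tfrac12)\,|z-z'|\ge\tfrac12|z-z'|.
\]
Apply Lemma \ref{lem:std}(b), with $\kappa=2$, to the vectors $F$ and $(e^{F_i}-1)_{i\le n}$.
\end{proof}

Next we bound a single unit. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\sum_ix_ix_i\T$, padded with zeros. For integers $l\ge0$ and for $\rho>0$, define
\[
T(l,\rho)=\{u:\|u\|^2\le2^l,\ |u|_2\le\rho\},\qquad
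\beta_l=\sum_{k\ge l}2^{-(k-l)/8}\sqrt{2^k\lambda_{2^k}} .
\]
We have $\sum_{k\ge0}2^k\lambda_{2^k}\le2\operatorname{tr}\Sigma\le2n$. Young's convolution inequality and the definition of $\beta_l$ therefore give
\begin{equation}\label{eq:beta}
\sum_{l\ge0}\beta_l^2\lesssim n,\qquad\beta_{l+2q}\le2^{q/4}\beta_l\quad(q\ge0).
\end{equation}

\begin{lemma}\label{lem:unit}
$\E\sup_{u\in T(l,\rho)}|Z(u)|\lesssim2^{l/2}(\rho+\beta_l)$.
\end{lemma}
\begin{proof}
\emph{Step 1: increments.} Fix $r>0$ and put $T=T(l,r)$. For $v,v'\in T$, let
\[
S_{v,v'}=\Big\{\big(\psi((u+v)\T x_i)-\psi((u+v')\T x_i)\big)_{i\le n}:u\in T\Big\},\qquad Y(v,v')=\Gamma(S_{v,v'}).
\]
Thus $Y(v,v')=\sup_{u\in T}|Z(u+v)-Z(u+v')|$, and $Y$ satisfies the triangle inequality. We claim that
\begin{equation}\label{eq:incr}
\G(S_{v,v'})\lesssim2^{l/2}|v-v'|_2,\qquad
\rad(S_{v,v'})\le\min\big\{2|v-v'|_2,\ \sqrt{6r}\,|v-v'|_4\big\}.
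\end{equation}
Put $\delta_i=|(v-v')\T x_i|$. The function $s\mapsto\psi(s+v\T x_i)-\psi(s+{v'}\T x_i)$ is $\delta_i$-Lipschitz, and its value at $0$ has modulus at most $2\delta_i$. Subtracting that value and applying Lemma \ref{lem:std}(b) gives
\[
\G(S_{v,v'})\le2|v-v'|_2+8\,\E\sup_{u\in T}\Big|\sum_ig_i\delta_iu\T x_i\Big|\le(2+8\cdot2^{l/2})\,|v-v'|_2.
\]
The first bound on the radius follows from $|\psi'|\le2$. For the second, $|\psi'(s)|^2\le2|s|$ and Cauchy--Schwarz bound the squared norm of any element of $S_{v,v'}$ by
\[
2\sum_i\big(|u\T x_i|+|v\T x_i|+|{v'}\T x_i|\big)\delta_i^2\le6r\,|v-v'|_4^2 .
\]

\emph{Step 2: chaining in a subspace.} Let $V$ be a subspace of dimension at most $D$, and let $0<\eta\le1$. Suppose that $\|\cdot\|_*$ is a seminorm on $V$ such that
\begin{enumerate}
\item[(i)] $|v-v'|_2\le r\|v-v'\|_*$ and $\rad(S_{v,v'})\le3\eta r\|v-v'\|_*$ for all $v,v'\in V\cap T$;
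\item[(ii)] $V\cap T$ contains a $2$-net $\mathcal N_0$ for $\|\cdot\|_*$ with $\log|\mathcal N_0|\lesssim\eta^2D$.
\end{enumerate}
We show that
\begin{equation}\label{eq:chain}
\E\sup_{v\in V\cap T}Y(v,0)\lesssim r\big(2^{l/2}+\eta\sqrt D\big).
\end{equation}
By \eqref{eq:incr}, (ii) and Lemma \ref{lem:std}(c), $\E\max_{v\in\mathcal N_0}Y(v,0)$ satisfies this bound. For $q\ge1$, let $\mathcal N_q$ be a maximal $2^{1-q}$-separated subset of $V\cap T$. The volume bound, applied in each ball of radius $2$ around a point of $\mathcal N_0$, gives $\log|\mathcal N_q|\lesssim qD$. Consider the pairs $(v,v')\in\mathcal N_q\times\mathcal N_{q-1}$ with $\|v-v'\|_*\le6\cdot2^{-q}$. By \eqref{eq:incr}, (i) and Lemma \ref{lem:std}(c), the expected maximum of $Y(v,v')$ over these pairs is at most
\[
c\,2^{-q}r\big(2^{l/2}+\eta\sqrt{qD}\big).
\]
The nearest net points to any $v\in V\cap T$ form a chain of such pairs, and $Y(v,v')\le2\|g\|\,|v-v'|_2$ lets us pass to the limit along the chain. Summing over $q$ proves \eqref{eq:chain}.

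\emph{Step 3: spectral decomposition.} Fix an orthonormal eigenbasis of $\Sigma$. Let $V_k$ be the span of the eigenvectors with indices in $[2^k,2^{k+1})$. Let $u_{\ge k}$ be the projection of $u$ onto $\bigoplus_{k'\ge k}V_{k'}$. Projections onto spans of eigenvectors increase neither $\|\cdot\|$ nor $|\cdot|_2$. For $u\in T(l,\rho)$, write $Z(u)$ as the finite sum
\begin{equation}\label{eq:tele}
Z(u)=\big[Z(u)-Z(u_{\ge l})\big]+\sum_{k\ge l}\big[Z(u_{\ge k})-Z(u_{\ge k+1})\big].
\end{equation}
For the first bracket, use \eqref{eq:chain} with
\[
r=\rho,\quad V=\bigoplus_{k<l}V_k,\quad D=2^l,\quad\eta=1,\quad\|\cdot\|_*=|\cdot|_2/r,\quad\mathcal N_0=\{0\}.
\]
The expected supremum of its modulus is at most $c2^{l/2}\rho$.

For the bracket with index $k$, put $\lambda=\lambda_{2^k}$. The bracket vanishes if $\lambda=0$. Otherwise take
\[
r=\sqrt{2^l\lambda},\quad V=V_k,\quad D=2^k,\quad\eta=2^{-(k-l)/8},\quad
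\|v\|_*=\max\Big\{\frac{|v|_2}{r},\frac{|v|_4}{\eta\sqrt r}\Big\}.
\]
Both $u_{\ge k+1}$ and $u_{\ge k}-u_{\ge k+1}$ lie in $T=T(l,r)$, and $V\cap T$ is the ball of radius $2^{l/2}$ in $V$. Condition (i) follows from \eqref{eq:incr}. To check (ii), let $\Pi$ be the projection onto $V$ and let $G$ be standard Gaussian in $V$. Then
\[
\E|G|_4^4=3\sum_i\|\Pi x_i\|^4\le3\sum_i\|\Pi x_i\|^2\le3D\lambda.
\]
By Lemma \ref{lem:std}(d), $V\cap T$ has an $\eta\sqrt r$-net for $|\cdot|_4$ of log-cardinality at most
\[
c\,\frac{2^l\sqrt{D\lambda}}{\eta^2r}=c\,\eta^2D.
\]
This is a $2$-net for $\|\cdot\|_*$, because $T$ has $|\cdot|_2$-diameter at most $2r$. Since $2^{l/2}\le\eta\sqrt D$, \eqref{eq:chain} bounds the contribution of this bracket by
\[
c\,r\eta\sqrt D=c\,2^{l/2}\,2^{-(k-l)/8}\sqrt{2^k\lambda_{2^k}} .
\]
Summing in \eqref{eq:tele} completes the proof.
\end{proof}

Together, Lemmas \ref{lem:merge} and \ref{lem:unit} control a whole system.

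\begin{lemma}\label{lem:block}
For each integer $l\ge0$ there is a random variable $\zeta_l=\zeta_l(g)\ge0$ with $\E\zeta_l^2\le n$ such that, simultaneously for all systems with $\E_U\|U\|^2\le2^l$,
\[
|g\cdot F|\le c\,2^{l/2}\Big(\big(\E_U|U|_2^2\big)^{1/2}+\beta_l\Big)+\zeta_l .
\]
\end{lemma}
\begin{proof}
For $\rho>0$, let $S_\rho$ be the set of outputs of systems with $\E_U\|U\|^2\le2^l$ and $\E_U|U|_2^2\le\rho^2$. For $q\ge0$, let $X_q$ be the supremum of $|Z|$ over $2^qT(l,\rho)=T(l+2q,2^q\rho)$. Put $X=\sup_q4^{-q}X_q$. Lemma \ref{lem:unit} and \eqref{eq:beta} give $\E X_q\lesssim4^q2^{l/2}(\rho+\beta_l)$. Since $|\psi(s)|\le2|s|$, Lemma \ref{lem:std}(c) bounds the standard deviation of $X_q$ by $2^{q+1}\rho$. Hence
\[
\E X\le\sup_q4^{-q}\E X_q+\sum_q4^{-q}\,\E|X_q-\E X_q|\lesssim2^{l/2}(\rho+\beta_l).
\]
For any $u\in\R^d$, taking the least $q\ge0$ with $u\in2^qT(l,\rho)$ shows that
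\[
|Z(u)|\le\big(1+4\cdot2^{-l}\|u\|^2+4\rho^{-2}|u|_2^2\big)X.
\]
So $|\E_UZ(U)|\le9X$ for every system defining $S_\rho$. By Lemma \ref{lem:merge}, $\G(S_\rho)\lesssim2^{l/2}(\rho+\beta_l)$.

To make this uniform in $\rho$, let $\zeta_l$ be the sum of $|\Gamma(S_\rho)-\G(S_\rho)|$ over the values $\rho=2^{-q}\sqrt n$, $q\ge0$. By \eqref{eq:moments}, $\rad(S_\rho)\le\rho/2$. Lemma \ref{lem:std}(c) and the triangle inequality in $L^2$ then give $\E\zeta_l^2\le n$. If a system has $\E_U|U|_2^2=0$, then $F=0$. Otherwise one of these values satisfies $\rho/2<(\E_U|U|_2^2)^{1/2}\le\rho$, and for it $|g\cdot F|\le\G(S_\rho)+\zeta_l$.
\end{proof}

We can now handle arbitrary output weights.

\begin{lemma}\label{lem:layer}
Let $0<R\le B$. Let $S$ be the set of vectors $\big(\sum_j\alpha_j\psi(w_j\T x_i)\big)_{i\le n}$ with $\alpha\in\mathbb C^m$, $\|\alpha\|\le1$, $\|w_j\|\le R$ and $\|W\|_{op}\le B$. Then $\G(S)\lesssim RB\sqrt n$.
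\end{lemma}
\begin{proof}
At the cost of a factor $4$, we may assume that $\alpha$ is real and nonnegative. The constraints are invariant under permutations of the units, so we may also assume $\alpha_1\ge\alpha_2\ge\cdots$. Set $\alpha_j=0$ and $w_j=0$ for $j>m$. Let $j_0=\lfloor B^2/R^2\rfloor$, so that $j_0\le B^2/R^2\le2j_0$.

For the first $j_0$ units we have $\sum_{j\le j_0}\alpha_j\le B/R$. Since $\psi$ is $R$-Lipschitz on $[-R,R]$, Lemma \ref{lem:std}(b) gives $\E\sup_{\|w\|\le R}|Z(w)|\lesssim R^2\sqrt n$. These units therefore contribute at most $cRB\sqrt n$.

Divide the other units into blocks $I_l=\{j:2^lj_0<j\le2^{l+1}j_0\}$, $l\ge0$, and put $a_l=\alpha_{2^lj_0}$. By monotonicity, $j_0a_0^2\le\sum_{j\le j_0}\alpha_j^2$, and $2^{l-1}j_0a_l^2\le\sum_{j\in I_{l-1}}\alpha_j^2$ for $l\ge1$. Hence
\[
\sum_l2^la_l^2\le2/j_0\le4R^2/B^2.
\]
For $j\in I_l$, put $\mu_j=\alpha_j/(a_lB^2)$, or $\mu_j=0$ if $a_l=0$. Since $\mu_j\le B^{-2}$ and $\|W\T x_i\|\le B$, the pairs $(\mu_j,w_j)_{j\in I_l}$ form a system. Denote its output by $F^l$ and its merged unit by $U_l$. By \eqref{eq:moments},
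\begin{equation}\label{eq:budget}
\E_U\|U_l\|^2\le\frac{2^lj_0R^2}{B^2}\le2^l,\qquad
\sum_l\E_U|U_l|_2^2\le\frac1{B^2}\sum_i\|W\T x_i\|^2\le n.
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:blocks}
\Big|\sum_{j>j_0}\alpha_jZ(w_j)\Big|=B^2\Big|\sum_la_l\,g\cdot F^l\Big|\le2RB\Big(\sum_l2^{-l}|g\cdot F^l|^2\Big)^{1/2}.
\end{equation}
By Lemma \ref{lem:block}, \eqref{eq:budget} and \eqref{eq:beta}, the last sum is at most $c\big(n+\sum_l2^{-l}\zeta_l^2\big)$. This quantity does not depend on $\alpha$ or $W$, and its expectation is at most $cn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
By rescaling, assume $C_1=C_4=1$ and $C_3\le B$. Integrating \eqref{eq:smooth} twice gives, for $f\in\mathcal H$,
\begin{equation}\label{eq:fourier}
f(x)-f(0)=\Big(\sum_j\alpha_jh'(b_j)w_j\Big)\T x-\int\sum_j\alpha_je^{\im tb_j}\,\frac{\psi(tw_j\T x)}{t^2}\,\nu(dt),
\end{equation}
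where the integrand is extended to $t=0$ by continuity. The vector in the linear term has norm at most $LB$, so this term contributes at most $LB\sqrt n$ to $\G$.

For $t\ne0$, apply Lemma \ref{lem:layer} with output weights $\alpha_je^{\im tb_j}$ and hidden weights $tw_j$. The integrand contributes at most $ct^{-2}(|t|C_3)(|t|B)\sqrt n=cC_3B\sqrt n$. The same bound holds at $t=0$, because $\psi(ts)/t^2\to-s^2/2$ uniformly for bounded $s$. Integrate against $|\nu|$ and apply Lemma \ref{lem:std}(a).
\end{proof}

It remains to pass from complexity to risk. The offset $f(0)$ can be as large as $C_4|h(0)|\sqrt m$, but the next lemma shows that this costs nothing.

\begin{lemma}\label{lem:risk}
Suppose that a hypothesis set contains $0$, has complexity $\Rad\lesssim K/\sqrt n$, and satisfies $|f(x)-f(0)|\le M$ whenever $\|x\|\le C_1$. Then its minimizers $f^*$ and $\hat f$ satisfy \eqref{eq:est} with probability at least $1-\delta$.
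\end{lemma}
\begin{proof}
Comparison with the zero function gives $\hat\Ls(\hat f)\le C_2^2$ and $\Ls(f^*)\le C_2^2$. So each of $\hat f$ and $f^*$ has modulus at most $2C_2$ at some point of the input ball. Both therefore belong to the deterministic subclass $\F_0$ defined by $|f(0)|\le M+2C_2$. On this subclass $|f(x)-y|\le A:=2M+3C_2$, and the usual, uncentered Rademacher complexity is at most $c(K+A)/\sqrt n$.

Consider a loss that is $\kappa$-Lipschitz in the prediction and takes values in an interval of length $D$. By symmetrization, contraction and the bounded differences inequality \cite{bm}, with probability at least $1-\delta/3$ its empirical and expected values differ, uniformly over $\F_0$, by at most
\begin{equation}\label{eq:unif}
c\big(\kappa(K+A)+D\sqrt{\log(2/\delta)}\big)/\sqrt n .
\end{equation}
The squared loss has $\kappa=2A$ and $D=A^2$. This proves the first bound in \eqref{eq:est}.

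The squared loss of the clipped prediction has $\kappa=4C_2$ and $D=4C_2^2$. Clipping does not increase the loss, so
\[
\Ls(\tilde f)\le\hat\Ls(\tilde f)+cC_2\varepsilon_n\le\hat\Ls(\hat f)+cC_2\varepsilon_n\le\hat\Ls(f^*)+cC_2\varepsilon_n.
\]
The loss of $f^*$ lies in $[0,A^2]$ and has variance at most $A^2C_2^2$. Put $\xi=A\sqrt{\log(2/\delta)/n}\le3\varepsilon_n$. Bernstein's inequality gives $\hat\Ls(f^*)-\Ls(f^*)\lesssim C_2\xi+\xi^2$ with probability at least $1-\delta/3$. This proves the second bound when $\xi\le C_2$. When $\xi>C_2$, it follows from $\Ls(\tilde f)\le4C_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
By Lemma \ref{lem:gram}, $|f(x)-f(0)|\le LC_4\|W\T x\|\le M$ for $f\in\F$. Theorem \ref{thm:rad} with $B=C_3\sqrt\Lambda$ gives the first term in the minimum defining $K$. The second follows, as in \cite{xdx}, from $\|\alpha\|_1\le C_4\sqrt m$ and Lemma \ref{lem:std}(a,b) applied to one unit. So $\Rad(\F)\lesssim K/\sqrt n$, and Lemma \ref{lem:risk} applies.
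\end{proof}

\subsubsection{Extensions}

\paragraph{Multiple Hidden Layers}
Put $z^0(x)=x$ and $z^p(x)=h(W_p\T z^{p-1}(x)+b^p)$ for $p=1,\dots,P$, with $h$ applied coordinatewise. Let $\F^P$ consist of the functions $\alpha\T z^P(x)$ for which $\|\alpha\|\le C_4$, $\|W_p\|_{op}\le B_p$, and the columns of $W_p$ have norm at most $R_p\le B_p$. The widths and biases are arbitrary. If layer $p$ has $m_p$ units with angles at least $\theta_p$, Lemma \ref{lem:gram} allows $B_p=R_p\sqrt{1+(m_p-1)\cos\theta_p}$.

\begin{thm}\label{thm:deep}
Let $\ell_1=1$ and $\ell_p=\sqrt{\log(2n)}$ for $p\ge2$. For a suitable absolute constant $c$, define $M_0=K_0=C_1$ and
\[
M_p=LB_pM_{p-1},\qquad K_p=B_p\big(L+cHR_pM_{p-1}\ell_p\big)K_{p-1}.
\]
Then $\Rad(\F^P)\le\sqrt{\pi/2}\,C_4K_P/\sqrt n$. Minimizers over $\F^P$ satisfy the conclusion of Theorem \ref{thm:est} with $M=C_4M_P$ and $K=C_4K_P$.
\end{thm}

For fixed depth and spectral norms, the bound is $O\big(\sqrt{\log^{P-1}(2n)/n}\big)$ whatever the widths. The bound in \cite[Theorem 2]{xdx} contains $\prod_p\sqrt{m_p}$ even for orthogonal layers.

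\begin{proof}
Fix the sample and put $\bar z^p(x)=z^p(x)-z^p(0)$, so that $\|\bar z^p(x)\|\le M_p$ on the input ball. Let $S_p$ be the set of vectors $(\alpha\T\bar z^p(x_i))_{i\le n}$, where $\|\alpha\|\le1$ and the first $p$ layers range over all admissible values. We show by induction that $\G(S_p)\le K_p\sqrt n$. The case $p=1$ was established in the proof of Theorem \ref{thm:rad}.

Let $p\ge2$ and $\kappa=K_{p-1}/M_{p-1}\ge1$. Replace $x_i$ by $\bar z^{p-1}(x_i)/M_{p-1}$, and let every supremum range over the lower layers as well. We claim that Lemma \ref{lem:layer} then holds with the bound $cRB\kappa\sqrt{n\log(2n)}$.

The first $j_0$ units contribute at most $cRB\kappa\sqrt n$, by Lemma \ref{lem:std}(b) and the induction hypothesis. For the blocks, let $S^l$ be the set of outputs of all systems with $\E_U\|U\|^2\le2^l$. Let $X_q$ be the supremum of $|Z(u)|$ over $\|u\|\le2^{q+l/2}$ and over the lower layers. Since $\psi$ is $2$-Lipschitz, the induction hypothesis gives $\E X_q\lesssim2^{q+l/2}\kappa\sqrt n$. For every $u$,
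\[
|Z(u)|\le\big(1+4\cdot2^{-l}\|u\|^2\big)\sum_{q\ge0}4^{-q}X_q .
\]
Lemma \ref{lem:merge} now yields $\G(S^l)\lesssim2^{l/2}\kappa\sqrt n$. By \eqref{eq:moments}, $\rad(S^l)\le\sqrt n$, and hence also $\Gamma(S^l)\le\sqrt n\,\|g\|$. With Lemma \ref{lem:std}(c), this gives
\[
\sum_{l\ge0}2^{-l}\,\E\,\Gamma(S^l)^2\lesssim\sum_{l\ge0}\min\{\kappa^2n,\ 2^{-l}n^2\}\lesssim\kappa^2n\log(2n).
\]
Substituting into \eqref{eq:blocks} proves the claim.

Finally, expand $\alpha\T\bar z^p(x)$ as in \eqref{eq:fourier}, with input $\bar z^{p-1}(x)$ and bias vector $b^p+W_p\T z^{p-1}(0)$. The linear term contributes at most $LB_pK_{p-1}\sqrt n$. Apply the claim with $R=|t|R_pM_{p-1}$ and $B=|t|B_pM_{p-1}$. It shows that the integral contributes at most $cHR_pB_pM_{p-1}K_{p-1}\ell_p\sqrt n$. This completes the induction, and Lemmas \ref{lem:std}(a) and \ref{lem:risk} give the theorem.
\end{proof}

\paragraph{Less Smooth Activations}
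At a logarithmic cost, \eqref{eq:smooth} can be weakened to cover activations such as ELU and the squared ReLU. The proof adapts the localization argument for smooth losses in \cite{sst}.

\begin{thm}\label{thm:c11}
Assume only that $h'$ is $H$-Lipschitz. Let $\mathcal H_0$ be the class of Theorem \ref{thm:rad} with all $b_j=0$. Then
\[
\Rad(\mathcal H_0)\lesssim\frac{\big(|h'(0)|+HC_1C_3\log^{3/2}(2n)\big)\,C_1BC_4}{\sqrt n}.
\]
\end{thm}
\begin{proof}
Assume $C_1=C_4=1$ and $R:=C_3\le B$. The linear part of $h$ contributes at most $|h'(0)|B\sqrt n$ to $\G$. The remainder $\phi(s)=h(s)-h(0)-h'(0)s$ satisfies $|\phi'(s)|\le H|s|$.

Let $S_\rho$ be the set of vectors $(\phi(w\T x_i))_{i\le n}$ with $\|w\|\le R$ and $|w|_2\le\rho$. Its radius is at most $HR\rho$, and the vectors given by $w$ and $w'$ are at distance at most $2H\rho|w-w'|_\infty$. Since $\E|G|_\infty\lesssim\sqrt{\log(2n)}$, Lemma \ref{lem:std}(d) bounds the logarithm of its $\epsilon$-covering number by $c(HR\rho)^2\log(2n)/\epsilon^2$. Dudley's entropy bound \cite{lt}, stopped at $\epsilon_0=HR\rho/\sqrt n$, gives
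\[
\G(S_\rho)\lesssim\epsilon_0\sqrt n+\int_{\epsilon_0}^{HR\rho}\frac{HR\rho\sqrt{\log(2n)}}{\epsilon}\,d\epsilon\lesssim HR\rho\log^{3/2}(2n).
\]
Let $X$ be the maximum of $\Gamma(S_\rho)/\rho$ over $\rho=2^qR$, $0\le q\le\lceil\log_2\sqrt n\rceil$. By Lemma \ref{lem:std}(c), $\E X\lesssim HR\log^{3/2}(2n)$. Moreover, $|\sum_ig_i\phi(w\T x_i)|\le2X(|w|_2+R)$ whenever $\|w\|\le R$.

Let $k=\lceil nB^2/R^2\rceil$. Since $\sum_j|w_j|_2^2\le nB^2$, the $\min\{k,m\}$ units with the largest $|\alpha_j|$ contribute at most $2X(B\sqrt n+R\sqrt k)\lesssim XB\sqrt n$. The other units have $|\alpha_j|\le k^{-1/2}$, so their weighted sum has modulus at most $HB^2/\sqrt k$ at each $x_i$. They contribute at most $nHB^2/\sqrt k\le HRB\sqrt n$ to $\G$. Lemma \ref{lem:std}(a) completes the proof.
\end{proof}

\paragraph{Other Loss Functions}
Suppose that $h(0)=0$ and that the loss $\ell(\cdot,y)$ is $1$-Lipschitz, as the logistic and hinge losses are. With $K$ and $M$ as in Theorem \ref{thm:est}, we have $|\ell(f(x),y)-\ell(0,y)|\le M$ on $\F$. The argument for \eqref{eq:unif}, applied to all of $\F$, bounds the estimation error by $c\big(K+M\sqrt{\log(2/\delta)}\big)/\sqrt n$. This is $O(\sqrt{\Lambda/n})$ without clipping, compared with $O(\sqrt{m/n})$ in \cite{xdx}.

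\subsection{Lower Bounds}

We first show that no learning rule has a better dimension-free dependence on $m$, $\theta$ and $n$.

\begin{thm}\label{thm:minimax}
Let $h'(0)\ne0$, $m\ge2$ and $d\ge m+n$. Put
\[
\omega=\min\Big\{1,\frac{|h'(0)|}{HC_1C_3}\Big\},\qquad Q=\frac\omega3\,|h'(0)|\,C_1C_3C_4\sqrt\Lambda.
\]
For every rule that maps $n$ samples to a predictor $\check f$, not necessarily in $\F$, there is a distribution with $\|x\|\le C_1$ and $|y|\le C_2$ such that
\[
\E\,\Ls(\check f)-\Ls(f^*)\ge\frac1{64}\min\Big\{C_2^2,\ Q^2,\ \frac{C_2Q}{\sqrt n}\Big\}.
\]
\end{thm}

Fix $h$ and $C_1,\dots,C_4$. Integrating the second bound of Theorem \ref{thm:est} over $\delta$, and using $\Ls(\tilde f)\le4C_2^2$, gives a matching upper bound. So under the hypotheses of Theorem \ref{thm:minimax}, the minimax estimation error is
\[
\Theta\Bigg(\min\Bigg\{1,\sqrt{\frac{1+(m-1)\cos\theta}{n}}\Bigg\}\Bigg),
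\]
uniformly in $m$, $\theta$ and $n$. If instead $C_2$ is of order $\sqrt\Lambda$, like $M$, the lower bound is of order $\Lambda/\sqrt n$ and matches the bound for the unclipped $\hat f$.

The second lower bound concerns the norms and the activation.

\begin{thm}\label{thm:radlow}
Let $h$ be any continuous function, and let $\theta\in[0,\pi/2]$. Let $n$ be a power of two, $d\ge m+n$ and $1\le k\le\min\{m,n-1\}$. Put $\epsilon=C_1C_3/(2\sqrt n)$ and $\Delta(s)=(h(s+\epsilon)-h(s-\epsilon))/(2\epsilon)$. For every $s$ with $|s|\le C_1C_3/(2\sqrt k)$,
\[
\Rad(\F)\ge\frac{C_1C_3C_4}{4}\sqrt{\frac kn}\;|\Delta(s)-\Delta(0)| .
\]
\end{thm}

Take $\theta=\pi/2$, so that $\|W\|_{op}\le C_3$, and let $n$ be large. There are two consequences.
\begin{itemize}
\item If $h$ is smooth and not affine, fix $s$ with $h'(s)\ne h'(0)$ and take $m\ge k=\lfloor(C_1C_3)^2/(4s^2)\rfloor$. For large $C_1C_3$, the complexity is at least of order $(C_1C_3)^2C_4/\sqrt n$. So the quadratic term in Theorem \ref{thm:rad} is necessary for every such activation.
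\item If $h(s)=\max\{s,0\}^{1+\gamma}$ with $0\le\gamma<1$, take $k=m$ and $s=C_1C_3/(2\sqrt m)$. The complexity is at least of order $\sqrt{m^{1-\gamma}/n}$. So Theorem \ref{thm:c11} fails if $h'$ is only $\gamma$-H\"older. For ReLU ($\gamma=0$), no choice of $\theta$ removes the factor $\sqrt m$. That ReLU forces this factor under a spectral norm constraint was shown in \cite{vss}.
\end{itemize}

\subsection{Proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Define $\gamma>0$ and $N$ by
\[
\gamma^2=\tfrac1{16}\min\{C_2^2,\ Q^2,\ C_2Q/\sqrt n\},\qquad N=\lceil8n\gamma^2/C_2^2\rceil.
\]
Then $N\le n$ and $N\gamma^2\le8n\gamma^4/C_2^2+\gamma^2\le Q^2$.

We first construct, for each $\epsilon\in\{\pm1\}^N$, a network $f_\epsilon\in\F$ with $f_\epsilon(C_1e_a)=\gamma\epsilon_a$ for all $a\le N$. Here $e_a$ is the $a$-th coordinate vector. Choose unit vectors $s_1,\dots,s_m$ that are orthogonal to $e_1,\dots,e_N$ and have pairwise inner products $-1/(m-1)$. The vectors
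\[
v_j=\sqrt{\frac\Lambda{mN}}\sum_{a\le N}\epsilon_ae_a+\sqrt{1-\frac\Lambda m}\;s_j
\]
have norm one and pairwise inner products $(\Lambda-1)/(m-1)=\cos\theta$. Replacing $h$ by $-h$ leaves $\F$ unchanged, so assume $h'(0)>0$. Let $m'=2\lfloor m/2\rfloor\ge2m/3$. For $0<t\le1$, take $w_j=(-1)^jtC_3v_j$. Take $\alpha_j=(-1)^jC_4/\sqrt{m'}$ for $j\le m'$, and $\alpha_j=0$ otherwise. This network lies in $\F$, and its value at $C_1e_a$ is
\[
\epsilon_a\,C_4\sqrt{m'}\;\frac{h(z)-h(-z)}2,\qquad z=tC_1C_3\sqrt{\frac{\Lambda}{mN}} .
\]
At $t=\omega$ we have $Hz\le h'(0)$. Since $|h''|\le H$, the coefficient of $\epsilon_a$ is then at least $C_4\sqrt{m'}\,h'(0)z/2\ge Q/\sqrt N\ge\gamma$. By continuity, some $t\le\omega$ makes it equal to $\gamma$.

We now use Assouad's method \cite{tsy}. Let $x$ be uniform on $\{C_1e_a:a\le N\}$, and let $y\in\{\pm C_2\}$ have conditional mean $f_\epsilon(x)$. Then $f_\epsilon$ minimizes the risk, and
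\[
\Ls(\check f)-\Ls(f^*)=\frac1N\sum_{a\le N}\big(\check f(C_1e_a)-\gamma\epsilon_a\big)^2 .
\]
Put $p=\gamma/C_2\le1/4$. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of the sample is
\[
\frac nN\,p\log\frac{1+p}{1-p}\le\frac{4np^2}N\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random $\epsilon$ and each $a$, we have $\epsilon_a\check f(C_1e_a)\le0$ with probability at least $1/4$. The expected excess risk, averaged over $\epsilon$, is therefore at least $\gamma^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radlow}]
Let $(\chi_{ji})\in\{\pm1\}^{k\times n}$ consist of $k$ nonconstant rows of the Sylvester--Hadamard matrix of order $n$. These rows are orthogonal, and each sums to zero. Define $\xi_i\in\{0,1\}^k$ by $\xi_{ij}=(1+\chi_{ji})/2$. In $\R^k\oplus\R^n\subset\R^d$, take
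\[
x_i=\frac{C_1}{\sqrt2}\Big(\frac{\xi_i}{\sqrt k},\ e_i\Big),\qquad
w_j=\frac{\sqrt2}{C_1}\Big(s\sqrt k\,e_j,\ \epsilon\sum_i\chi_{ji}\sigma_ie_i\Big)\quad(j\le k).
\]
Then $\|x_i\|\le C_1$ and $\|w_j\|^2=2(s^2k+\epsilon^2n)/C_1^2\le C_3^2$, and the $w_j$ are orthogonal. Complete them to $m$ orthogonal units, and give the added units output weight zero. Since $w_j\T x_i=s\xi_{ij}+\epsilon\chi_{ji}\sigma_i$, for each $j\le k$,
\[
\E\sum_i\sigma_i\big(h(w_j\T x_i)-h(0)\big)=\epsilon\sum_i\chi_{ji}\,\Delta(s\xi_{ij})=\frac{\epsilon n}2\big(\Delta(s)-\Delta(0)\big).
\]
Give these $k$ units the common output weight $\pm C_4/\sqrt k$, with the sign of $\Delta(s)-\Delta(0)$. Summing over $j$ and dividing by $n$ gives the bound.
\end{proof}

\section{Related Works}

\subsection{Diversity-Promoting Regularization}
Diversity has been used as a regularizer for ensembles \cite{yu} and for latent variable models \cite{zou,xiekdd}. The hypothesis set studied here, Lemma \ref{lem:gram}, and the analysis of the tradeoff between estimation and approximation error come from \cite{xdx}. The same tradeoff is studied under hard angular constraints in \cite{xieicml}.

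\subsection{Generalization Performance of Neural Networks}
Width-free bounds in terms of Frobenius norms were proved in \cite{nts,grs,vss}. Versions that measure the distance from initialization appear in \cite{ms,dg24}, and a path norm version in \cite{lx}, with at most logarithmic dependence on the width. The bounds of \cite{bft,dg19}, and the recent bound of Shamir \cite{shamir}, combine spectral norms with $(2,1)$ or Frobenius norms. Most of these results cover ReLU, for which the spectral norm alone cannot suffice \cite{vss}. To our knowledge, the power series bounds of \cite{vss} described in the introduction were the only width-free bounds under spectral norm constraints alone.

\subsection{Related Techniques}
Fourier representations were brought to the analysis of approximation rates for networks by Barron \cite{barron}. The identity behind Lemma \ref{lem:merge} is the compound Poisson case of the L\'evy--Khintchine formula. Recovering a coordinatewise sum from the characteristic function of a random linear form is an established idea in data stream algorithms \cite{knw,pw}; here it is combined with Gaussian comparison. Random estimators of networks also underlie the description length method of \cite{dg19}. The principle that a smooth function has small complexity where its derivative is small comes from \cite{sst}, and it motivates Lemma \ref{lem:unit} as well as Theorem \ref{thm:c11}.

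\section{Conclusions}

For smooth activations, angular diversity reduces the complexity of the hypothesis set itself. With fixed norm bounds and in high dimension, the number of samples needed for a given small estimation error is proportional to $1+(m-1)\cos\theta$. For ReLU, the Rademacher complexity remains of order $\sqrt{m/n}$ even with orthogonal units. We have not determined whether the logarithms in Theorems \ref{thm:deep} and \ref{thm:c11} are necessary, nor the optimal dependence on the norms for networks with more than one hidden layer.

{\small
\begin{thebibliography}{99}

\bibitem{zou} J.~Y. Zou and R.~P. Adams. Priors for diversity in generative latent variable models. In \emph{NIPS}, 2012.

\bibitem{xiekdd} P.~Xie, Y.~Deng, and E.~P. Xing. Diversifying restricted Boltzmann machine for document modeling. In \emph{KDD}, 2015.

\bibitem{xieicml} P.~Xie, Y.~Deng, Y.~Zhou, A.~Kumar, Y.~Yu, J.~Zou, and E.~P. Xing. Learning latent space models with angular constraints. In \emph{ICML}, 2017.

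\bibitem{xdx} P.~Xie, Y.~Deng, and E.~Xing. On the generalization error bounds of neural networks under diversity-inducing mutual angular regularization. arXiv:1511.07110, 2015.

\bibitem{nts} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem{bft} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NIPS}, 2017.

\bibitem{grs} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem{dg19} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.

\bibitem{ms} R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In \emph{NeurIPS}, 2023.

\bibitem{dg24} A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024.

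\bibitem{lx} Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

\bibitem{shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem{vss} G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022. arXiv:2202.06233.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

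\bibitem{tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{yu} Y.~Yu, Y.-F. Li, and Z.-H. Zhou. Diversity regularized machine. In \emph{IJCAI}, 2011.

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{knw} D.~M. Kane, J.~Nelson, and D.~P. Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{SODA}, 2010.

\bibitem{pw} S.~Pettie and D.~Wang. Sketching, moment estimation, and the L\'evy--Khintchine representation theorem. In \emph{ITCS}, 2025.

\end{thebibliography}
}

\end{document}
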